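\documentclass{amsart}
\usepackage{amsmath,amssymb,mathrsfs,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\DD}{\mathbb{D}_{2}}
\numberwithin{equation}{section}

\begin{document}

\title[The best factor in spectral variation bounds]{Asymptotics of the best factor in spectral variation bounds for a matrix with $p$ Jordan blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that $A\in\mathbb{C}^{n\times n}$ has $p$ Jordan blocks. Xu bounded the squared $\ell^{2}$ distance between the spectra of $A$ and $A+E$ by $n$ times an explicit measure of the perturbation, plus a trace term. Let $\Gamma(n,p)$ be the least number that can replace this factor $n$, for all such $A$ and perturbations of every size. We prove that
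\[
\Gamma(n,p)=n\exp\Big(-\Big(\frac49+o(1)\Big)\frac{\log^{3}(n/p)}{p}\Big)
\]
as $n\to\infty$, provided that $p/\log^{2}n\to\infty$ and $\log(n/p)/\log\log n\to\infty$. Hence the factor $n$ is asymptotically optimal exactly when $p/\log^{3}n\to\infty$, and it can be lowered to $o(n)$ exactly when $p=o(\log^{3}n)$. For $p\sim\sigma\log^{2}n$, we show that $\Gamma(n,p)=n^{\kappa+o(1)}$ with an explicit $\kappa=\kappa(\sigma)$. The same results hold for the best constant in Sun's inequality for normal matrices with at most $p$ distinct eigenvalues. The lower bounds come from examples in which $A+E$ is nilpotent; in the Jordan setting, these examples use large perturbations.
\end{abstract}

\maketitle

\section{Introduction}

We write $X^{\ast}$, $\tr(X)$, and $\|X\|_{F}$ for the conjugate transpose, the trace, and the Frobenius norm of $X\in\mathbb{C}^{n\times n}$, and we put $\delta(X)=(\|X\|_{F}^{2}-\frac1n|\tr(X)|^{2})^{1/2}$. Logarithms are natural, $t_{+}=\max\{t,0\}$, and $|\Omega|$ is the area of $\Omega\subset\mathbb{C}$. If $A,B\in\mathbb{C}^{n\times n}$ have the eigenvalues $\{\lambda_{i}\}_{i=1}^{n}$ and $\{\mu_{i}\}_{i=1}^{n}$, then
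\[
\DD(A,B):=\min_{\varpi}\Bigg(\sum_{i=1}^{n}|\mu_{\varpi(i)}-\lambda_{i}|^{2}\Bigg)^{\frac12},
\]
where $\varpi$ runs over the permutations of $\{1,\ldots,n\}$.

The theorem of Hoffman and Wielandt~\cite{HW} gives $\DD(A,A+E)\leq\|E\|_{F}$ when both matrices are normal. Assuming only that $A$ is normal, Sun~\cite{Sun} obtained
\begin{equation}\label{Sun}
\DD(A,A+E)^{2}\leq n\|E\|_{F}^{2}.
\end{equation}
Equality holds if $A$ is the cyclic shift and $E$ deletes one of its nonzero entries. The factor $n$ can be replaced by $2$ if $A$ is Hermitian (Kahan~\cite{Kahan}), and by $n-s+1$ if $A+E$ is unitarily similar to a direct sum of $s$ blocks (Li and Sun~\cite{LiSun}). Xu and Zhang~\cite{XuZhang} refined these bounds by separating the trace of $E$.

Now let $A=Q\diag(J_{1},\ldots,J_{p})Q^{-1}$ be arbitrary, where the $J_{i}$ are Jordan blocks, the largest of order $m$, and let $E_{Q}=Q^{-1}EQ$. Song~\cite{Song} extended~\eqref{Sun} to this setting; see also~\cite{LiChen}. Xu~\cite{Xu} sharpened Song's result by showing that, for $0<\varepsilon\leq1$,
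\begin{equation}\label{Xu}
\DD(A,A+E)^{2}\leq n\,\mathscr{V}_{0}(\varepsilon)+\frac1n|\tr(E)|^{2},
\end{equation}
where
\[
\mathscr{V}_{0}(\varepsilon)=\varepsilon^{2(1-m)}\delta(E_{Q})^{2}+2\varepsilon^{2}\sqrt{n-p}\,\delta(E_{Q})+(n-p)\varepsilon^{2}.
\]
Theorems~3.1, 3.3, and~3.4 of~\cite{Xu} correspond to three choices of $\varepsilon$.

The factor $n$ in front of $\mathscr{V}_{0}(\varepsilon)$ arises from an application of~\eqref{Sun} to a diagonal matrix with at most $p$ distinct entries. The cyclic shift, however, has $n$ distinct eigenvalues. This suggests asking how many Jordan blocks are needed to force the factor $n$. For $n\geq2$ and $1\leq p\leq n$, let $\Gamma(n,p)$ be the least number such that
\begin{equation}\label{Gamma}
\DD(A,A+E)^{2}\leq\Gamma(n,p)\,\mathscr{V}_{0}(\varepsilon)+\frac1n|\tr(E)|^{2}
\end{equation}
for all $A\in\mathbb{C}^{n\times n}$ with $p$ Jordan blocks and all $Q$, $E$, and $\varepsilon$ as above. By Lemma~\ref{lem:red} below, $\Gamma(n,p)$ is also the best factor in~\eqref{Sun} for normal matrices with at most $p$ distinct eigenvalues. The inequalities of Schur, Kahan, and Sun then give $\Gamma(n,1)=1$, $\Gamma(n,2)=2$, and $\Gamma(n,p)\leq\Gamma(n,n)=n$. We know of no published sharp estimate for intermediate $p$.

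Our principal result is that
\begin{equation}\label{new}
\Gamma(n,p)=n\exp\bigg(-\Big(\frac49+o(1)\Big)\frac{\log^{3}(n/p)}{p}\bigg)
\end{equation}
whenever $n\to\infty$, $p/\log^{2}n\to\infty$, and $\log(n/p)/\log\log n\to\infty$ (Theorem~\ref{thm:A}). In particular,
\begin{equation}\label{window}
\frac{\Gamma(n,p)}{n}\longrightarrow e^{-4/(9\tau)}\qquad\text{if}\quad\frac{p}{\log^{3}n}\longrightarrow\tau\in(0,\infty).
\end{equation}
Thus about $\log^{3}n$ blocks are necessary and sufficient for the factor in~\eqref{Xu} to have the right order. For larger $p$, formula~\eqref{new} gives the leading term of $n-\Gamma(n,p)$. For $p$ of order $\log^{2}n$, a power of $n$ can be saved, and Theorem~\ref{thm:B} identifies this power.

Both halves of the proof compare $\|E\|_{F}^{2}$ with the area of a plane set. The use of potential theory and determinants in eigenvalue estimates is well established; see, e.g.,~\cite{BGK}. Our level set arguments follow Talenti~\cite{Talenti}, and the area identity in Lemma~\ref{lem:lemn} is a relative of the Helton--Howe trace formula~\cite{HH}. We treat multiple eigenvalues as small holes that act through their capacity, an idea familiar from the theory of perforated domains~\cite{CM}.

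Section~\ref{sec:pre} reduces the problem to normal matrices and proves the area estimates. Section~\ref{sec:main} contains the construction of the examples and the asymptotic formulas.

\section{Preliminaries}\label{sec:pre}

We begin by removing the Jordan structure from the problem.

\begin{lemma}\label{lem:red}
The number $\Gamma(n,p)$ equals the least $K$ such that $\DD(A,A+E)^{2}\leq K\|E\|_{F}^{2}$ for all $E$ and all normal $A\in\mathbb{C}^{n\times n}$ with at most $p$ distinct eigenvalues.
\end{lemma}

\begin{proof}
Let $A$ have $p$ Jordan blocks, and put $E_{0}=E-\frac1n\tr(E)I$. For every matching, the differences of the eigenvalues of $A+E$ and $A$ add up to $\tr(E)$. Hence
\[
\DD(A,A+E)^{2}=\DD(A,A+E_{0})^{2}+\frac1n|\tr(E)|^{2}.
\]
By~\cite[Lemma~2.3]{Xu}, applied to $E_{0}$, the matrix $A+E_{0}$ is similar to a matrix $B$ with $\|B-\Lambda\|_{F}^{2}\leq\mathscr{V}_{0}(\varepsilon)$, where $\Lambda$ is the diagonal part of the Jordan form of $A$. This gives $\Gamma(n,p)\leq K$.

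Conversely, a normal matrix with at most $p$ distinct eigenvalues is unitarily similar to a direct sum $\Lambda$ of exactly $p$ scalar matrices. Let $N$ be the nilpotent Jordan matrix with the same block sizes. Apply~\eqref{Gamma} to $t\Lambda+N$ and the perturbation $tE-N$, with $Q=I$ and $\varepsilon=1$. Dividing by $t^{2}$ and letting $t\to\infty$, we get
\[
\DD(\Lambda,\Lambda+E)^{2}\leq\Gamma(n,p)\,\delta(E)^{2}+\frac1n|\tr(E)|^{2}.
\]
The case of $\Lambda=0$ and a traceless diagonal $E$ shows that $\Gamma(n,p)\geq1$. Therefore $K\leq\Gamma(n,p)$.
\end{proof}

In the next three lemmas, $A$ is normal, $\|E\|_{F}=1$, $S$ is the set of eigenvalues of $A$, and $d(z)=\dist(z,S)$. Integrals over plane sets are taken with respect to area, integrals over curves with respect to length, and $C$ denotes absolute constants. For the basic facts on subharmonic functions, see~\cite{Ransford}.

Let $\mu_{1}(x),\ldots,\mu_{n}(x)$ be the eigenvalues of $A+x^{-1}E$. Outside a finite exceptional set of $x$, they can locally be chosen holomorphic, and we set
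\[
q(x)=\sum_{i=1}^{n}|\mu_{i}'(x)|^{2}.
\]

\begin{lemma}\label{lem:area}
We have $\displaystyle\int_{\re x>1/2}(2\re x-1)\,q(x)\leq\pi$.
\end{lemma}

\begin{proof}
Consider
\[
\phi(x)=\sum_{i=1}^{n}|\mu_{i}(x)|^{2}-\|A\|_{F}^{2}-2\re\big(x^{-1}\tr(A^{\ast}E)\big),\qquad x\neq0.
\]
This function is continuous and satisfies $\Delta\phi=4q$ off a finite set, so it is subharmonic. Schur's inequality $\sum|\mu_{i}(x)|^{2}\leq\|A+x^{-1}E\|_{F}^{2}$ gives $\phi(x)\leq|x|^{-2}$.

By~\eqref{Sun}, the eigenvalues can be numbered so that $\mu_{i}(x)=\lambda_{i}+O(|x|^{-1})$ as $x\to\infty$. Take a polynomial $P$ with $P'(\lambda)=\overline{\lambda}$ on $S$. Expanding $\tr P(A+x^{-1}E)-\tr P(A)$ in two ways yields
\[
\sum_{i=1}^{n}\overline{\lambda_{i}}\big(\mu_{i}(x)-\lambda_{i}\big)=x^{-1}\tr(A^{\ast}E)+O(|x|^{-2}).
\]
It follows that $\phi(x)=O(|x|^{-2})$.

In the half-plane $\re x>\frac12$, the function $2\re(1/x)-\phi(x)$ is superharmonic and at least $(2\re x-1)|x|^{-2}\geq0$. It therefore dominates the Green potential of its Riesz measure. For real $t>\frac12$, this gives
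\[
\frac2\pi\int_{\re x>1/2}\log\bigg|\frac{t-1+\overline{x}}{t-x}\bigg|\,q(x)\leq\frac2t-\phi(t).
\]
Multiply by $t$, let $t\to\infty$, and apply Fatou's lemma.
\end{proof}

The next lemma bounds $\DD$ by the areas of the level sets of a single function.

\begin{lemma}\label{lem:W}
Let $n\geq4$. There are a number $D\in(0,2]$ and nonnegative functions $W,f\in C_{c}^{\infty}(\mathbb{C})$ such that, with $\alpha(T)=\frac1\pi|\{W>T\}|$,
\begin{gather}
\alpha(0)\leq1-D+\frac6n,\label{Wa}\\
\Delta W\leq2\pi f,\qquad\int d^{2}f\leq CD\log n,\label{Wb}
\end{gather}
and, for every $T\geq0$,
\begin{equation}\label{Wc}
\DD(A,A+E)\leq\bigg(2\int_{0}^{T}\alpha(t)\,\mathrm{d}t+n\alpha(T)\bigg)^{\frac12}+C\sqrt{D\log n}.
\end{equation}
\end{lemma}

\begin{proof}
(i) Define
\[
D(r)=\frac1n+\frac1\pi\int_{\re x>1/2,\ |x-1|>r}(2\re x-1)\,q(x).
\]
By Lemma~\ref{lem:area}, $\frac1n\leq D(r)\leq1+\frac1n$. Thus $\log D(r)$ decreases by less than $2\log n$ on $[n^{-2},n^{-1}]$. We can therefore choose $\eta$ in this interval such that $-\eta D'(\eta)\leq2D(\eta)$ and the circle $|x-1|=\eta$ avoids the exceptional set. Put $D=D(\eta)$. By the Cauchy--Schwarz inequality,
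\[
\bigg(\int_{|x-1|=\eta}\sqrt{q}\bigg)^{2}\leq2\pi\eta\int_{|x-1|=\eta}q\leq CD.
\]
If $x=1+re^{\mathbf{i}\varphi}$ with $|\varphi|\leq\pi/3$, then $2\re x-1\geq1+r$. Averaging over $\varphi$, we find such a ray that avoids the exceptional set for $r\geq\eta$ and satisfies $\int_{\eta}^{\infty}r(1+r)q\,\mathrm{d}r\leq2D$. On this ray,
\[
\bigg(\int_{\eta}^{\infty}\sqrt{q}\,\mathrm{d}r\bigg)^{2}\leq2D\int_{\eta}^{\infty}\frac{\mathrm{d}r}{r(1+r)}\leq CD\log n.
\]
Following the eigenvalues along the ray and then around the circle, we obtain
\begin{equation}\label{close}
\DD(A,A+x^{-1}E)^{2}\leq CD\log n\qquad\text{for }|x-1|=\eta.
\end{equation}

(ii) Let $\nu$ be the mean of the eigenvalue counting measures of $A+x^{-1}E$ over the circle $|x-1|=\eta$. Let $\widetilde{\nu}$ be the eigenvalue counting measure of $A+E$, and put
\[
W_{0}(z)=\int\log|z-\zeta|\,\mathrm{d}(\nu-\widetilde{\nu})(\zeta).
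\]
Then $W_{0}(z)$ is the mean of the subharmonic function $x\mapsto\log|\det(zI-A-x^{-1}E)|$ over the circle, minus its value at the center. Hence $W_{0}\geq0$ almost everywhere, and $W_{0}=0$ outside the compact set $\mathcal{K}$ of all $\mu_{i}(x)$ with $|x-1|\leq\eta$. By the area formula and Lemma~\ref{lem:area},
\[
\frac{|\mathcal{K}|}{\pi}\leq\frac1\pi\int_{|x-1|\leq\eta}q\leq\frac{1-D+1/n}{1-2/n}\leq1-D+\frac5n.
\]

For smooth $\psi$, we have $\int\psi\,\mathrm{d}(\nu-\widetilde{\nu})=\frac1{2\pi}\int W_{0}\Delta\psi$, which is nonnegative if $\psi$ is convex. By Strassen's theorem~\cite{Strassen}, this inequality for convex functions implies that there are random variables $X,Y$ with laws $\widetilde{\nu}/n$, $\nu/n$ and $\mathbb{E}(Y\mid X)=X$. Taking $\psi(z)=|z|^{2}$, we get
\[
n\,\mathbb{E}|Y-X|^{2}=n\,\mathbb{E}\big(|Y|^{2}-|X|^{2}\big)=\frac2\pi\int W_{0}.
\]
The quadratic Wasserstein distance between measures of mass $n$ is a metric. By Birkhoff's theorem, it equals $\DD$ on eigenvalue counting measures. Together with~\eqref{close}, this gives
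\begin{equation}\label{intW}
\DD(A,A+E)\leq\bigg(\frac2\pi\int W_{0}\bigg)^{\frac12}+C\sqrt{D\log n}.
\end{equation}
Also, \eqref{close} implies $\int d^{2}\,\mathrm{d}\nu\leq CD\log n$. Let $W$, $f$, $\widetilde{f}$ be the convolutions of $W_{0}$, $\nu$, $\widetilde{\nu}$ with a mollifier of sufficiently small support. Then $\Delta W=2\pi(f-\widetilde{f})$, $\int W=\int W_{0}$, and \eqref{Wa} and~\eqref{Wb} hold.

(iii) For almost every $t>0$, Sard's theorem and the coarea formula give
\[
\int_{W=t}|\nabla W|=-\int_{W>t}\Delta W\leq2\pi n,\qquad\int_{W=t}\frac{1}{|\nabla W|}\leq-\pi\alpha'(t).
\]
By the isoperimetric inequality, the curve $\{W=t\}$ has length at least $2\pi\sqrt{\alpha(t)}$. The Cauchy--Schwarz inequality now yields $2\alpha\leq-n\alpha'$. Consequently,
\[
\frac2\pi\int W=2\int_{0}^{\infty}\alpha(t)\,\mathrm{d}t\leq2\int_{0}^{T}\alpha(t)\,\mathrm{d}t+n\alpha(T),
\]
and~\eqref{Wc} follows from~\eqref{intW}.
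\end{proof}

So far, the number of distinct eigenvalues has played no role. From now on, we write
\[
L=\log\frac np,\qquad\theta=\frac{L^{2}}{p},\qquad\Phi_{c}(w)=w^{2}+2\int_{0}^{w}\sqrt{u(u+c)}\,\mathrm{d}u\quad(c,w\geq0),
\]
and we consider sequences $p=p(n)$ such that
\begin{equation}\label{H}
n\to\infty,\qquad\frac{L}{\log\log n}\to\infty,\qquad\theta\to\theta_{0}\in[0,\infty).
\end{equation}
The key estimate says that, if $S$ has few points, then $\alpha$ must decay.

\begin{lemma}\label{lem:key}
Assume~\eqref{H}. Suppose that $S$ has at most $p$ points and that $D\leq2\theta L$. Define the nondecreasing function $v:\mathbb{R}\to[0,\infty]$ by
\[
\alpha(e^{Lt})=\Big(1+\frac6n\Big)e^{-Lv(t)}.
\]
Then, uniformly in $A$, $E$, $c\geq0$, and $t\in[0,1]$ with $v(t)\leq t$,
\begin{equation}\label{key}
\Phi_{c}\big(t-v(t)\big)-c\,v(t)\leq\frac{1+o(1)}{\theta}+o\big(\sqrt{1+c}\,\big).
\end{equation}
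\end{lemma}

\begin{proof}
Fix $0<h<1$. Implied constants may depend on $h$. Put
\[
a=\frac1L\log W\quad\text{on }\{W>0\},\qquad b=\frac2L\Big(\log\frac{1}{p\,d}\Big)_{+}.
\]
Off $S$, the function $b$ is a maximum of harmonic functions, and hence subharmonic. It has compact support, and $\Delta b$ has the mass $-4\pi/L$ at each point of $S$. The mass of $\Delta b$ off $S$ is therefore at most $4\pi p/L$. Thus
\begin{equation}\label{b}
-\int\nabla\beta\cdot\nabla b\leq\frac{4\pi p}{L},\qquad\int_{b\leq1}|\nabla b|^{2}\leq\frac{4\pi p}{L},
\end{equation}
where $\beta$ is any Lipschitz function with values in $[0,1]$ and compact support in $\mathbb{C}\setminus S$. The second inequality follows by integrating $4L^{-2}|z-\lambda|^{-2}$ over the annuli $e^{-L/2}\leq p|z-\lambda|\leq1$, $\lambda\in S$.

Let $U=W+T$ with a constant $T\geq0$. Suppose that $\xi=O(1)$ is Lipschitz, that $\nabla\xi$ has compact support, and that $U\geq e^{L(b+h/3)}$ on the support of $\xi$. Integration by parts (Picone's identity) gives
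\begin{equation}\label{Picone}
\int|\xi\nabla\log U-\nabla\xi|^{2}=\int|\nabla\xi|^{2}+\int\frac{\xi^{2}\Delta W}{U}\leq\int|\nabla\xi|^{2}+o\Big(\frac pL\Big).
\end{equation}
Indeed, $1/U\leq e^{-hL/3}p^{2}d^{2}$ on the support of $\xi$. By~\eqref{Wb} and $D\leq2L^{3}/p$, the term containing $\Delta W$ is at most $O(e^{-hL/3}pL^{3}\log n)$, which is $o(p/L)$ by~\eqref{H}.

(i) We first show that the set $\Omega=\{b+h\leq a\leq1\}$ satisfies
\begin{equation}\label{crude}
\int_{\Omega}|\nabla a|^{2}=O\big(p/L^{3}\big).
\end{equation}
Let $s\in[0,1]$ be a multiple of $h/3$. Apply~\eqref{Picone} with $T=e^{Ls}$, taking $\xi=1$ where $b\leq s-2h/3$, $\xi=0$ where $b\geq s-h/3$, and $\xi$ linear in $b$ in between. By~\eqref{b}, the right-hand side is $O(p/L)$. On $\Omega\cap\{s\leq a\leq s+h/3\}$, we have $\xi=1$ and $L|\nabla a|\leq2|\nabla\log U|$. Summation over $s$ proves~\eqref{crude}.

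(ii) Let $w_{0}(s)=(s-v(s))_{+}$ on $[0,1]$ and $w_{0}=0$ elsewhere. Set
\[
w(s)=\frac1h\int_{s}^{s+h}\big(w_{0}(r)-4h\big)_{+}\,\mathrm{d}r,\qquad\widehat{w}=(w-h)_{+}.
\]
The function $w$ is Lipschitz with constant $1/h$ and vanishes outside $[0,1]$. Since $v$ is nondecreasing, $w(s)\leq s-v(s)-3h$ wherever $w(s)>0$. Moreover,
\begin{equation}\label{what}
0\leq\widehat{w}\leq w_{0},\qquad\int_{0}^{1}(w_{0}-\widehat{w})\,\mathrm{d}s\leq5h.
\end{equation}
Define
\[
\chi=\min\{w(a),(a-b-h)_{+}\},\qquad\xi=\frac{\chi}{\sqrt{w(a)+h}},\qquad\beta=\frac{\chi}{w(a)+h},
\]
all three being $0$ where $W=0$. These are Lipschitz functions supported in the compact set $\Omega\subset\mathbb{C}\setminus S$. With $\mathcal{R}=\{0<a-b-h<w(a)\}$, we have almost everywhere
\[
\nabla\xi=-\frac{\mathbf{1}_{\mathcal{R}}\nabla b}{\sqrt{w(a)+h}}+O(\mathbf{1}_{\Omega}|\nabla a|),\qquad\nabla\beta=-\frac{\mathbf{1}_{\mathcal{R}}\nabla b}{w(a)+h}+O(\mathbf{1}_{\Omega}|\nabla a|).
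\]
Hence, by~\eqref{b}, \eqref{crude}, and the Cauchy--Schwarz inequality,
\[
\int|\nabla\xi|^{2}=-\int\nabla\beta\cdot\nabla b+O\Big(\frac{p}{L^{2}}\Big)\leq\big(4\pi+o(1)\big)\frac pL.
\]
On the set $\{b\leq v(a)+2h\}$, we have $\chi=w(a)$. There $\xi^{2}\geq\widehat{w}(a)$ and $\nabla\xi=O(\mathbf{1}_{\Omega}|\nabla a|)$. Using~\eqref{Picone} with $T=0$, and~\eqref{crude} once more, we conclude that
\begin{equation}\label{energy}
\int_{b\leq v(a)+2h}\widehat{w}(a)|\nabla a|^{2}\leq\big(4\pi+o(1)\big)\frac{p}{L^{3}}.
\end{equation}

(iii) Let $s$ be a regular value of $a$ with $v(s)<\infty$. The condition $b\leq v(s)+2h$ means that $d\geq r_{s}$, where $r_{s}=p^{-1}e^{-Lv(s)/2-hL}$. Put $\mathcal{C}_{s}=\{a=s,\ d\geq r_{s}\}$. The boundary of $\{a>s\}\cup\{d<r_{s}\}$ lies in the union of $\mathcal{C}_{s}$ and at most $p$ circles of radius $r_{s}$. By the isoperimetric inequality, the length of $\mathcal{C}_{s}$ is at least $2\pi e^{-Lv(s)/2}(1-e^{-hL})$. For almost every such $s$, the coarea formula gives
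\[
\int_{\mathcal{C}_{s}}\frac1{|\nabla a|}\leq\pi\Big(1+\frac6n\Big)Lv'(s)e^{-Lv(s)},\qquad\text{and so}\qquad\int_{\mathcal{C}_{s}}|\nabla a|\geq\frac{4\pi-o(1)}{Lv'(s)}.
\]
Inserting this into~\eqref{energy} by the coarea formula, we obtain
\begin{equation}\label{oneD}
\int_{\widehat{w}>0}\frac{\widehat{w}(s)}{v'(s)}\,\mathrm{d}s\leq\frac{1+o(1)}{\theta}.
\end{equation}

(iv) Let $y=\sqrt{w_{0}}+\sqrt{w_{0}+c}$. Then $2y\sqrt{w_{0}}=\Phi_{c}'(w_{0})$, $y^{2}=c+\Phi_{c}'(w_{0})$, and $y\leq2\sqrt{1+c}$. Almost everywhere on $[0,t]$,
\[
\frac{\widehat{w}}{v'}\geq2y\sqrt{\widehat{w}}-y^{2}v'=\Phi_{c}'(w_{0})(1-v')-cv'-2y\big(\sqrt{w_{0}}-\sqrt{\widehat{w}}\,\big).
\]
The first two terms on the right form the derivative of $\Phi_{c}(w_{0})-cv$. This function is the sum of a linear function and a nonincreasing one, and it is nonpositive at $0$. The integral of its derivative over $[0,t]$ is therefore at least $\Phi_{c}(t-v(t))-cv(t)$. By~\eqref{what}, the last term contributes at most $4\sqrt{5h(1+c)}$ in absolute value. Since $h$ is arbitrary, \eqref{key} follows from~\eqref{oneD}.
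\end{proof}

For the lower bounds, we need a converse of Lemma~\ref{lem:area} that turns a plane set into a pair of matrices.

\begin{lemma}\label{lem:lemn}
Let $P$ be a polynomial with $\deg P<n$ and $P(0)\neq0$, and let $\Omega=\{z:|z|^{n}<|P(z)|\}$. There are a number $\zeta$ with $|\zeta|=1$, a normal matrix $Z$ with characteristic polynomial $z^{n}-\zeta P(z)$, and a nilpotent matrix $B$ such that
\[
\|Z-B\|_{F}^{2}\leq\frac{|\Omega|}{\pi}.
\]
\end{lemma}

\begin{proof}
We may assume that $z^{n}/P(z)$ has no critical value of modulus $1$. Otherwise, we apply the result to $rP$ and pass to a convergent subsequence as $r\uparrow1$.

Let $X(\zeta)$ be the companion matrix of $z^{n}-\zeta P(z)$. For $|\zeta|=1$, its eigenvalues $z_{i}(\zeta)$ are simple. Denote its spectral projections by $\Pi_{i}(\zeta)$. Then $G=\sum_{i}\Pi_{i}^{\ast}\Pi_{i}$ is positive definite and real analytic on the unit circle, and $G\Pi_{i}=\Pi_{i}^{\ast}G$.

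We use the factorization theorem of Gohberg and Krein~\cite{GK}: a positive definite matrix function on the unit circle with an absolutely convergent Fourier series equals $Y^{\ast}Y$, where $Y$ and $Y^{-1}$ are holomorphic in the unit disk and continuous on its closure. Write $G=Y^{\ast}Y$ in this way. Since $G$ extends holomorphically to an annulus, the formula $Y(\zeta)=\big(Y(1/\overline{\zeta})^{\ast}\big)^{-1}G(\zeta)$ continues $Y$ across the circle. Thus
\[
Z(\zeta):=Y(\zeta)X(\zeta)Y(\zeta)^{-1}=\sum_{k\geq0}Z_{k}\zeta^{k}
\]
is holomorphic near the closed disk. The matrix $B=Z_{0}$ is nilpotent. For $|\zeta|=1$, the projections $Y\Pi_{i}Y^{-1}$ are Hermitian, so $Z(\zeta)$ is normal.

On the circle, first-order perturbation theory gives $z_{i}'=e_{i}^{\ast}Z'e_{i}$, where the $e_{i}$ are orthonormal eigenvectors of $Z(\zeta)$. Hence $\tr(Z^{\ast}Z')=\sum_{i}\overline{z_{i}}z_{i}'$. As $\zeta$ runs around the circle, the points $z_{i}(\zeta)$ together traverse $\partial\Omega$ once in the positive direction. Therefore
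\[
\sum_{k\geq1}k\|Z_{k}\|_{F}^{2}=\frac{1}{2\pi\mathbf{i}}\oint_{|\zeta|=1}\tr(Z^{\ast}Z')\,\mathrm{d}\zeta=\frac1{2\pi\mathbf{i}}\oint_{\partial\Omega}\overline{z}\,\mathrm{d}z=\frac{|\Omega|}{\pi}.
\]
The mean of $\|Z(\zeta)-B\|_{F}^{2}$ over the circle is $\sum_{k\geq1}\|Z_{k}\|_{F}^{2}\leq|\Omega|/\pi$, so a suitable $\zeta$ exists.
\end{proof}

\section{Main results}\label{sec:main}

We start with the examples. Apart from $o(p)$ eigenvalues near the unit circle, their eigenvalues are the vertices of concentric regular polygons, with multiplicities that grow geometrically towards the center. A function $g$ prescribes the spacing of the polygons.

\begin{theorem}\label{thm:ex}
Assume~\eqref{H}. Let $g$ be a fixed positive continuous function on $[0,1]$ with $\theta_{0}g\leq1$. Put $w(t)=t-\theta_{0}\int_{0}^{t}g$, and suppose that
\begin{equation}\label{budget}
\int_{0}^{1}\frac{w(t)}{g(t)}\,\mathrm{d}t<1.
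\end{equation}
Then, for large $n$, there are a normal matrix $A\in\mathbb{C}^{n\times n}$ with at most $p$ distinct eigenvalues and a nilpotent matrix $B\neq A$ such that
\begin{equation}\label{lower}
\frac{\DD(A,B)^{2}}{\|A-B\|_{F}^{2}}\geq n\exp\bigg(-\Big(\int_{0}^{1}g+o(1)\Big)\theta L\bigg).
\end{equation}
\end{theorem}

\begin{proof}
Fix $0<h<\frac14$ with $\int_{0}^{1}(w+h)/g<1-2h$. Implied constants may depend on $g$, $h$, and $\theta_{0}$. All estimates are uniform in the index $j$ and are meant for large $n$.

(i) \emph{The polynomial.} Let $k=\lceil(L+\frac12\log L)/h\rceil$. For $0\leq j\leq k$, put $t_{j}=j/k$ and
\[
s_{j}=ne^{-(k-j)h},\qquad\ell_{j}=\frac L2\big(w(t_{j})+h\big),\qquad N_{j}=\bigg\lceil\frac{2h\ell_{j}}{(1-2h)\,\theta\,g(t_{j})}\bigg\rceil.
\]
Since $w\geq0$, we have $\ell_{j}\asymp L$ and $N_{j}\asymp L/\theta=p/L$. Also, $s_{0}\asymp p/\sqrt{L}$ and $s_{j}\leq pe^{Lt_{j}}$. By Riemann sums,
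\begin{equation}\label{count}
\frac1p\sum_{j=1}^{k}N_{j}\longrightarrow\frac1{1-2h}\int_{0}^{1}\frac{w+h}{g}<1.
\end{equation}

Set $M_{k}=n$. For $j=k,\ldots,1$, let $M_{j-1}=M_{j}-N_{j}n_{j}$, where $n_{j}$ is the largest integer for which $M_{j-1}\geq s_{j-1}$. As $\max_{j}N_{j}=o(s_{0})$, we have
\[
s_{j}\leq M_{j}\leq\big(1+o(1)\big)s_{j},\qquad0<N_{j}n_{j}\leq hs_{j},\qquad M_{0}=o(p).
\]
Define $u_{0}=0$, $u_{j}=u_{j-1}-\gamma_{j}$, and $\rho_{j}=e^{u_{j}}$, where
\[
\gamma_{1}=\frac{h\theta g(t_{1})}{2(1-e^{-h})},\qquad\gamma_{j}=\frac{h\theta g(t_{j})}{2}\quad(2\leq j\leq k).
\]
Then $\gamma_{j}\asymp\theta$ and
\begin{equation}\label{rho}
\rho_{j}^{2}=\exp\bigg(-\Big(\int_{0}^{t_{j}}g+o(1)\Big)\theta L\bigg).
\end{equation}
We shall apply Lemma~\ref{lem:lemn} to
\[
P(z)=\prod_{j=1}^{k}\big(z^{N_{j}}-\rho_{j}^{N_{j}}\big)^{n_{j}},\qquad\deg P=n-M_{0}.
\]

(ii) \emph{The roots of $z^{n}-\zeta P(z)$.} For $z\neq0$ and $u=\log|z|$, we have
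\begin{equation}\label{logP}
\log\bigg|\frac{P(z)}{z^{n}}\bigg|=F(u)+\sum_{i=1}^{k}n_{i}\log|1-\omega_{i}|,\qquad F(u)=-M_{0}u+\sum_{i=1}^{k}N_{i}n_{i}(u_{i}-u)_{+},
\end{equation}
where $\omega_{i}=(z/\rho_{i})^{\pm N_{i}}$, with the sign chosen so that $|\omega_{i}|=e^{-N_{i}|u-u_{i}|}$. The function $F$ is decreasing, vanishes at $0$, and has the slope $-M_{i-1}$ on $(u_{i},u_{i-1})$. By the choice of $\gamma_{1}$ and the uniform continuity of $g$, for $j\geq1$,
\[
F(u_{j})\geq s_{j}\sum_{i=1}^{j}e^{-(j-i+1)h}\gamma_{i}=\frac{h\theta s_{j}}{2(e^{h}-1)}\big(g(t_{j})+o(1)\big).
\]
Since $s_{j}\geq N_{j}n_{j}/h$, it follows that
\begin{equation}\label{F}
F(u_{j})\geq\frac{1-h}{2}\,\theta g(t_{j})s_{j}\geq(1+h)n_{j}\ell_{j}.
\end{equation}

Say that $z$ lies in \emph{zone} $j$ if $|u-u_{j}|=\min_{0\leq i\leq k}|u-u_{i}|$. In zone $j$, we have $|u-u_{i}|\geq\frac12|u_{j}-u_{i}|$, so $|\omega_{i}|\leq e^{-c_{0}L|i-j|}$ for some constant $c_{0}>0$. Furthermore, $n_{i}=O(\theta s_{j}e^{(i-j)h}/L)$. The terms with $i\neq j$ in the first sum in~\eqref{logP} therefore add up to $o(\theta s_{j})$.

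In zone $0$, this gives $\log|P(z)/z^{n}|=-M_{0}(u+o(\theta))$. Hence the set $\Omega$ of Lemma~\ref{lem:lemn} lies in the disk $|z|<e^{\theta}$.

Next, suppose that $z$ lies in zone $j\geq1$ and that $|P(z)|\leq|z|^{n}$. In this zone, $F(u)\geq\frac12F(u_{j})$. Thus \eqref{logP} and~\eqref{F} force $|1-\omega_{j}|\leq e^{-\ell_{j}/3}$, and so $|u-u_{j}|\leq1/N_{j}=o(\theta)$. This improves the bound on $F$ to $F(u)\geq(1-o(1))F(u_{j})$. Using \eqref{logP} and~\eqref{F} again, we get $|1-\omega_{j}|\leq e^{-\ell_{j}}$. Consequently,
\begin{equation}\label{trap}
|z-\lambda|=O\big(\rho_{j}e^{-\ell_{j}}/N_{j}\big)\quad\text{for some $\lambda$ with }\lambda^{N_{j}}=\rho_{j}^{N_{j}}.
\end{equation}
In particular, $|P(z)|>|z|^{n}$ on the circles that separate the zones. Let $|\zeta|=1$. By Rouch\'e's theorem, $z^{n}-\zeta P(z)$ has exactly $N_{j}n_{j}$ roots in zone $j\geq1$, and these roots satisfy~\eqref{trap}. The remaining $M_{0}$ roots lie in zone $0$.

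(iii) \emph{The matrices.} Lemma~\ref{lem:lemn} provides a normal $Z$ and a nilpotent $B$ with $\|Z-B\|_{F}^{2}\leq e^{2\theta}$. After a unitary similarity, $Z$ is diagonal. Form $A$ from $Z$ by replacing each diagonal entry in a zone $j\geq1$ by the point $\lambda$ of~\eqref{trap}. By~\eqref{count}, $A$ has at most $M_{0}+\sum_{j\geq1}N_{j}\leq p$ distinct eigenvalues. Moreover,
\begin{equation}\label{gain}
\DD(A,B)^{2}=\|A\|_{F}^{2}\geq n\rho_{k}^{2}.
\end{equation}
By \eqref{rho} and~\eqref{trap}, the number $r=\|A-Z\|_{F}$ satisfies
\[
r^{2}=O\bigg(\sum_{j=1}^{k}\frac{s_{j}\rho_{j}^{2}e^{-2\ell_{j}}}{N_{j}^{2}}\bigg)\leq\frac{e^{-hL+o(L)}}{p}=o(\theta L).
\]

When $p$ is large, the triangle inequality is too crude to bound $\|A-B\|_{F}$. Instead, let $B_{0}$ be the diagonal part of $B$, and put $y=\|Z-B_{0}\|_{F}$. Then $\|B-B_{0}\|_{F}^{2}\leq e^{2\theta}-y^{2}$ and $\|B_{0}\|_{F}\geq\sqrt{n}\rho_{k}-r-y$. Applying~\eqref{Sun} to the normal matrix $B_{0}$, we get
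\[
n\rho_{k}^{2}-2\sqrt{n}\,(r+y)\leq\|B_{0}\|_{F}^{2}=\DD(B_{0},B)^{2}\leq n(e^{2\theta}-y^{2}).
\]
Each of $e^{2\theta}-\rho_{k}^{2}$, $r^{2}$, and $1/n$ is $O(\theta L)$, so $y^{2}=O(\theta L)$. Therefore
\[
\|A-B\|_{F}^{2}=\|B-B_{0}\|_{F}^{2}+\|A-B_{0}\|_{F}^{2}\leq e^{2\theta}+2yr+r^{2}\leq e^{o(\theta L)}.
\]
Together with \eqref{rho} and~\eqref{gain}, this proves~\eqref{lower}.
\end{proof}

With the right choice of $g$, these examples match the upper bound that comes from Lemma~\ref{lem:key}.

\begin{theorem}\label{thm:A}
If $n\to\infty$, $p/\log^{2}n\to\infty$, and $\log(n/p)/\log\log n\to\infty$, then
\[
\Gamma(n,p)=n\exp\bigg(-\Big(\frac49+o(1)\Big)\frac{\log^{3}(n/p)}{p}\bigg).
\]
\end{theorem}

\begin{proof}
Here~\eqref{H} holds with $\theta_{0}=0$, and $\theta L=\log^{3}(n/p)/p$. By Lemma~\ref{lem:red}, it suffices to consider normal matrices.

For any $h>0$, the function $g(t)=\frac23\sqrt{t}+h$ satisfies~\eqref{budget} and has the integral $\frac49+h$. Theorem~\ref{thm:ex} thus gives the lower bound.

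For the upper bound, let $A$ be normal with at most $p$ distinct eigenvalues, let $\|E\|_{F}=1$, and apply Lemma~\ref{lem:W}. Since $n\theta L=L^{3}e^{L}$ and $\theta\to0$, we have
\begin{equation}\label{small}
\log n=o\big(n\theta Le^{-\theta L}\big).
\end{equation}
If $D>2\theta L$, then \eqref{Wa}, \eqref{small}, and~\eqref{Wc} with $T=0$ give
\[
\DD(A,A+E)^{2}\leq n(1-D)+O\big(\sqrt{nD\log n}\,\big)\leq n\Big(1-\frac D2\Big)\leq ne^{-\theta L},
\]
which is more than we need.

Suppose that $D\leq2\theta L$, and take $t=1-\theta$. We claim that $v(t)\geq(\frac49-o(1))\theta$. To see this, we may assume that $v(t)\leq\theta$. Choose $c=9/(4\theta^{2})$ in~\eqref{key}, and use $\Phi_{c}(w)\geq\frac43\sqrt{c}\,w^{3/2}$. The result is
\[
\frac{2-o(1)}{\theta}-\frac{9v(t)}{4\theta^{2}}\leq\frac{1+o(1)}{\theta},
\]
which proves the claim. Now put $T=e^{Lt}=(n/p)e^{-\theta L}$. Then
\[
n\alpha(T)\leq ne^{-(\frac49-o(1))\theta L},\qquad2\int_{0}^{T}\alpha\leq3T=o(\theta L)\,ne^{-\theta L}.
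\]
By~\eqref{small}, we also have $\sqrt{D\log n}=o(\theta L)\sqrt{ne^{-\theta L}}$. Substitution into~\eqref{Wc} yields $\DD(A,A+E)^{2}\leq ne^{-(\frac49-o(1))\theta L}$.
\end{proof}

\begin{remark}
Formula~\eqref{window} is a special case of Theorem~\ref{thm:A}. By Lemma~\ref{lem:red} and~\eqref{Sun}, $\Gamma(n,p)$ is nondecreasing in $p$ and at most $n$. Hence, for an arbitrary sequence $1\leq p(n)\leq n$,
\[
\frac{\Gamma(n,p)}{n}\to1\iff\frac{p}{\log^{3}n}\to\infty,\qquad\frac{\Gamma(n,p)}{n}\to0\iff\frac{p}{\log^{3}n}\to0.
\]
For $p\sim n^{\gamma}$ with a fixed $0<\gamma<1$, the theorem gives
\[
n-\Gamma(n,p)\sim\frac49(1-\gamma)^{3}n^{1-\gamma}\log^{3}n.
\]
\end{remark}

We turn to $p$ of order $\log^{2}n$. For $0\leq\kappa<1$, define
\[
\Sigma(\kappa)=\max_{c\geq0}\big\{\Phi_{c}(\kappa)-c(1-\kappa)\big\}.
\]
The expression in braces is concave in $c$. If $\kappa\leq\frac12$, its maximum is at $c=0$, and $\Sigma(\kappa)=2\kappa^{2}$. If $\kappa\geq\frac12$, its maximum is at the solution $c$ of
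\begin{equation}\label{c}
\int_{0}^{\kappa}\sqrt{\frac{u}{u+c}}\,\mathrm{d}u=1-\kappa.
\end{equation}
The function $\Sigma$ is convex, and $\Sigma(\kappa)\geq\frac49\kappa^{3}/(1-\kappa)$. It is therefore an increasing bijection from $[0,1)$ onto $[0,\infty)$.

\begin{theorem}\label{thm:B}
If $n\to\infty$ and $p/\log^{2}n\to\sigma\in(0,\infty)$, then $\Gamma(n,p)=n^{\kappa+o(1)}$, where $\Sigma(\kappa)=\sigma$.
\end{theorem}

\begin{proof}
Now $L\sim\log n$, and~\eqref{H} holds with $\theta_{0}=1/\sigma$.

(i) Let $A$ be normal with at most $p$ distinct eigenvalues, and let $\|E\|_{F}=1$. For large $n$, we have $D\leq2\leq2\theta L$, so Lemma~\ref{lem:key} applies. Fix $\kappa'\in(\kappa,1)$, and choose $c$ with $\Phi_{c}(\kappa')-c(1-\kappa')>\sigma$. If $t-v(t)\geq\kappa'$ for some $t\in[0,1]$, then $v(t)\leq1-\kappa'$, which contradicts~\eqref{key} for large $n$. Thus $T\alpha(T)\leq2e^{\kappa'L}$ for $1\leq T\leq e^{L}$. Taking $T=e^{L}=n/p$ in~\eqref{Wc}, we obtain
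\[
\DD(A,A+E)^{2}=O\big((L+p)e^{\kappa'L}\big)\leq n^{\kappa'+o(1)}.
\]
This proves the upper bound.

(ii) Let $\sigma\geq\frac12$, so that $\kappa\geq\frac12$, and take $c$ from~\eqref{c}. Let $w_{\ast}:[0,1]\to[0,\kappa]$ be the inverse of the map $w\mapsto w+\int_{0}^{w}\sqrt{u/(u+c)}\,\mathrm{d}u$, and put $v_{\ast}(t)=t-w_{\ast}(t)$. With $y=\sqrt{w_{\ast}}+\sqrt{w_{\ast}+c}$, the derivative $v_{\ast}'=\sqrt{w_{\ast}}/y$ extends continuously to $[0,1]$ and is at most $\frac12$. Moreover,
\[
\int_{0}^{1}\frac{w_{\ast}}{v_{\ast}'}\,\mathrm{d}t=\int_{0}^{1}\big(\Phi_{c}'(w_{\ast})w_{\ast}'-cv_{\ast}'\big)\,\mathrm{d}t=\Phi_{c}(\kappa)-c(1-\kappa)=\sigma.
\]
For $0<h<\frac12$, the function $g=\sigma(v_{\ast}'+h)$ therefore satisfies the hypotheses of Theorem~\ref{thm:ex}, and $\theta_{0}\int_{0}^{1}g=1-\kappa+h$. The ratio in~\eqref{lower} is at least $n^{\kappa-h-o(1)}$, and $h$ is arbitrary.

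(iii) Let $\sigma<\frac12$, so that $\kappa=\sqrt{\sigma/2}$. Apply (ii) with $p-1$ in place of $p$, in the dimension $n'=\lfloor e^{\sqrt{2p}}\rfloor=n^{2\kappa+o(1)}$. Here $(p-1)/\log^{2}n'\to\frac12$, so the ratio in~\eqref{lower} is at least $(n')^{1/2-o(1)}$. Bordering $A$ and $B$ with zeros up to order $n$ preserves this ratio and adds at most one distinct eigenvalue.
\end{proof}

\begin{example}
For $\sigma>\frac12$, the substitution $\kappa=c\sinh^{2}(r/2)$ in~\eqref{c} leads to the parametrization
\[
\kappa=\frac{\cosh r-1}{e^{r}-1-r},\qquad\sigma=\frac{e^{2r}-4e^{r}+2r+3}{2(e^{r}-1-r)^{2}},\qquad r>0.
\]
Table~\ref{tab} lists some rounded values. For instance, with about $1.47\log^{2}n$ Jordan blocks, the best factor in~\eqref{Xu} has an exponent close to $0.756$.
\begin{table}[!htbp]
\centering
\begin{tabular}{@{}cccccc@{}}
\toprule
$r$ & $3$ & $2$ & $1$ & $1/2$ & $1/4$\\
\midrule
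$\sigma$ & 0.642 & 0.832 & 1.469 & 2.790 & 5.450\\
$\kappa$ & 0.564 & 0.629 & 0.756 & 0.858 & 0.923\\
\bottomrule
\end{tabular}
\medskip
\caption{\small The exponent in $\Gamma(n,p)=n^{\kappa+o(1)}$ for $p\sim\sigma\log^{2}n$.}
\label{tab}
\end{table}
\end{example}

\begin{remark}
The Jordan matrices in the proof of Lemma~\ref{lem:red} are paired with perturbations for which $\delta(E_{Q})$ is arbitrarily large. In that range, Theorems~3.1, 3.3, and~3.4 of~\cite{Xu} all take $\varepsilon=1$. Hence $\Gamma(n,p)$ is the best common factor for the two cases of each of these theorems. The upper bound~\eqref{Gamma} also holds when $\|E_{Q}\|_{F}<1$, but we do not claim that it is optimal for that case alone.
\end{remark}

\begin{remark}
The proof of Lemma~\ref{lem:red} shows that $\Gamma(n,p)$ in~\eqref{Gamma} may be replaced by $\Gamma(n,s)$, where $s\leq p$ is the number of distinct eigenvalues of $A$. Thus the factor $n$ in~\eqref{Xu} can be lowered to $o(n)$ whenever $s=o(\log^{3}n)$, however many Jordan blocks $A$ has.
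\end{remark}

\end{document}
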